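\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{Tests for the mean beyond the Euclidean norm,\\ with no restriction on the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many tests for a high-dimensional mean add up a function $f$ of the coordinatewise $t$-statistics. We replace such sums by leave-two-out versions, derived from a second-order Stein equation, and calibrate them by a sign bootstrap. Under the hypothesis and under every alternative, the rejection probability differs by $o(1)$ from that of the corresponding Gaussian test with known covariance. The dimension and the correlation matrix are arbitrary. We assume i.i.d.\ observations whose linear forms have bounded standardized moments of some order $q>2$, and a condition that keeps the variance estimates from degenerating. The function $f$ is fixed, even, nondecreasing in $|z|$, and behaves smoothly like a power at infinity. This covers the $\ell_p$-tests for $1<p<\infty$ and Fisher's combination test. With an arbitrarily small randomization of both tests, it also covers $0<p\le1$ and tests with a fixed threshold. Finitely many such tests may be combined. Conversely, no procedure can match the Gaussian test in all dimensions if $f$ is even, nondecreasing in $|z|$ and square integrable but not polynomially bounded. The same holds for the maximum test.
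\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be i.i.d.\ random vectors in $\R^d$ with mean $\mu$, positive variances $\sigma_1^2,\dots,\sigma_d^2$ and correlation matrix $R$. Both $d=d_n$ and the distribution may depend on $n$. Which tests of $H_0:\mu=0$ can be carried out with no condition linking $d$ to $n$ and no condition on $R$?

Ferger \cite{Ferger} shows that Efron's bootstrap calibrates $n|\overline X_n|^2$ for every sequence $d_n\to\infty$, provided that the data are truncations of one square integrable element of $l^2$. In that model $\sum_j\sigma_j^2$ stays bounded, so the coordinates cannot be standardized. For the Euclidean norm \cite{Bai,ChenQin} this restriction can be exchanged for a moment condition. Xu, Zhang and Wu \cite{XZW} prove an invariance principle, and Wang and Xu \cite{WangXu} give a randomization test that is valid for arbitrary covariances. Both arguments rely on the statistic being a quadratic form.

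A much wider class of tests rejects for large values of $\sum_jf(t_j)$, where $t_j$ is the $t$-statistic of coordinate $j$. Even for $f(z)=z^2$, the standard results impose eigenvalue conditions that force a normal limit (Srivastava and Du \cite{SD}, Park and Ayyala \cite{PA}, Feng et al.\ \cite{Feng}). Thresholding tests \cite{Zhong} and adaptive sums of powers \cite{XLWP} have been studied for weakly dependent coordinates. For integer powers one can use unbiased $U$-statistics, as in He et al.\ \cite{He} and Zhang, Wang and Shao \cite{ZWS}, again under weak dependence. A multiplier bootstrap for such $U$-statistics, with leave-out standardization, appears in \cite{Joint}. General $\ell_p$-norms are treated in \cite{GF,KP2} under conditions that tie the dimension or the covariance to $n$.

There are two obstacles to removing these conditions. First, $\E f(t_j)$ depends on the unknown law of coordinate $j$. Its deviation from the Gaussian value is added up $d$ times, whereas the sum may fluctuate only on the scale $\sqrt d$. Second, $f(t_j)$ and $f(t_k)$ may be correlated although $R_{jk}=0$, and there are $d^2$ such pairs. Since $d$ is unrestricted, it does not help to show that each single error is small.

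We remove both obstacles with one construction. Let $N$ be standard normal with density $\varphi$, let $f$ be even with $\E f(N)=0$, and put
\begin{equation}\label{defg}
g(z):=\frac1{\varphi(z)}\int_z^\infty(x-z)f(x)\varphi(x)\,dx .
\end{equation}
Our statistic is
\begin{equation}\label{defT}
T_n(f):=\sum_{j=1}^dT_{nj}(f),\qquad
T_{nj}(f):=\frac1n\sum_{i\ne k}\frac{X_i^{(j)}X_k^{(j)}}{s_{j,ik}^2}\,g(t_{j,ik}).
\end{equation}
Here $s_{j,ik}$ and $t_{j,ik}$ are computed from coordinate $j$ of the $m:=n-2$ observations other than $X_i$ and $X_k$. For numbers $x_1,\dots,x_m$ with mean $\bar x$ they are given by
\begin{equation}\label{defst}
s^2=\tau^2+\frac1m\sum_{i=1}^m(x_i-\bar x)^2,\qquad t=\sqrt m\,\bar x/s,
\end{equation}
where $\tau=\tau_n\ge0$ is an optional ridge. For $f(z)=z^2-1$ we have $g=1$, and (\ref{defT}) is essentially the statistic of Park and Ayyala \cite{PA}.

We write $\|\cdot\|_q$ for the norm of $L^q$ and $|\cdot|$ for the Euclidean norm. Our assumptions are:
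\begin{itemize}
\item[(A)] There are $q>2$ and $K$, not depending on $n$, such that $\|a'(X_1-\mu)\|_q\le K\|a'(X_1-\mu)\|_2$ for all $a\in\R^d$.
\item[(B)] One of the following holds.
\begin{itemize}
\item[(B1)] $\tau=0$, and $\sup_{n,j}\sup_{x\in\R}\E|X_1^{(j)}/\sigma_j-x|^{-\gamma}<\infty$ for some $\gamma>0$.
\item[(B2)] $\tau>0$, $\max_j\tau/\sigma_j\to0$ and $\max_j\log(\sigma_j/\tau)=o(n)$.
\end{itemize}
\end{itemize}
Condition (A) is preserved by linear maps, so it does not restrict the covariance matrix. With $q=4$ it is equivalent to the moment condition of \cite{WangXu}. Condition (B1) holds if the standardized coordinates have uniformly bounded densities, and the test is then scale invariant. Condition (B2) admits discrete data. For instance, $\tau=n^{-2}$ works whenever all $\sigma_j$ lie in $[1/n,n]$.

Under (A) and (B), and for the admissible functions $f$ defined in Section 2, Theorem \ref{limit} approximates the law of $T_n(f)$ by that of $\sum_jf(Z^{(j)})$, where $Z\sim N(h,R)$ and $h_j=\sqrt n\mu_j/\sigma_j$. The key step is Proposition \ref{key}. It bounds an error in the whole sum by the one-dimensional errors of Proposition \ref{onedim}, and the dependence between coordinates enters only through $\operatorname{tr}R^2$. Theorem \ref{boot} shows that a sign bootstrap recovers the null law. Our main result, Theorem \ref{test}, states that the resulting test has asymptotically the level and the entire power function of the Gaussian test. Theorem \ref{lower} and Corollary \ref{impossible} show that polynomial growth of $f$ cannot be dispensed with. We do not obtain rates of convergence.

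Several ingredients are classical. Leave-one-out sums are the basis of Stein's method \cite{Stein} and of Hoeffding's description of unbiased estimators of zero \cite{H77}. Proposition \ref{key} is modelled on the $L^2$-bound for Skorokhod integrals \cite{NP}. Lemmas \ref{hyper} and \ref{invariance} are vector versions of arguments in \cite{Rotar,MOO}. The idea of attaching random signs to differences of observations is taken from \cite{WangXu}.

\section{The case $d$ equals one}

A function $f:\R\to\R$ is called \emph{admissible} if it is even, nondecreasing on $[0,\infty)$ and twice continuously differentiable outside a compact set, if $\E f(N)=0$, and if for some $p\ge0$ and $c_f>0$
\[
f(z)\sim c_fz^p,\qquad f'(z)=O(z^{p-1}),\qquad f''(z)=O(z^{p-2}),\qquad z\to\infty .
\]
We call $f$ \emph{curved} if, in addition, it is convex and $f''$ is continuous and positive on $(0,\infty)$. After centering, $|z|^p$ with $p>1$ and Fisher's function $-2\log\PP(|N|>|z|)$ are curved. The functions $|z|^p$ with $0<p\le1$, $z^21_{\{|z|>a\}}$ and $1_{\{|z|>a\}}$ with $a>0$ are admissible after centering.

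Put $\br z:=1+|z|$ and $b_f(h):=\E f(N+h)$. Let $H_l$ be the monic Hermite polynomials and let $(\delta e)(z):=ze(z)-e'(z)$ be the Stein operator, so that $\delta H_l=H_{l+1}$. We may assume $q\le3$ in (A). Constants $C,c>0$ never depend on $n$ or $d$. All limit statements also hold, with the same proofs, along subsequences of sample sizes.

\begin{lemma}\label{stein}
Let $f$ be admissible.
\begin{itemize}
\item[(a)] The function $g$ is even, $g'$ is locally Lipschitz, and a version of $g''$ is continuous outside a countable set. Moreover $\delta^2g=f$, $g(z)\sim c_f|z|^{p-2}$ as $|z|\to\infty$, and $|g^{(l)}(z)|\le C\br z^{p-2-l}$ for $l=0,1,2$.
\item[(b)] We have $\E[f(N)H_2(N)]>0$ and $b_f(h)\ge ch^2e^{-h^2/2}$. As $|h|\to\infty$, $f(N+h)/(c_f|h|^p)\to1$ in $L^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (\ref{defg}), $(g\varphi)''=f\varphi$, and $\delta^2g=(g\varphi)''/\varphi$. The regularity follows because $f$ is locally bounded and has at most countably many discontinuities. Since $\int f\varphi=\int xf\varphi=0$, the integral in (\ref{defg}) equals $\int_{-\infty}^z(z-x)f(x)\varphi(x)dx$. Hence $g$ is even. For the behaviour at infinity write
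\[
g(z)=\int_0^\infty yf(z+y)e^{-zy-y^2/2}dy .
\]
Substituting $y=v/z$ gives $g(z)\sim c_fz^{p-2}$. For large $z$, differentiating $l$ times produces the integrals $\int_0^\infty y^{1+a}f^{(l-a)}(z+y)e^{-zy-y^2/2}dy$ with $0\le a\le l$. Each is $O(z^{p-2-l})$.

(b) Two nondecreasing functions of $|N|$ have nonnegative covariance, and it is positive unless one of them is a.s.\ constant. This gives the first claim. It also gives the second, because $b_f(h)=e^{-h^2/2}\operatorname{Cov}(f(N),\cosh hN)$ and $\cosh hz-h^2z^2/2$ is nondecreasing in $|z|$. The last claim follows by dominated convergence from $|f(z)|\le C\br z^p$.
\end{proof}

A polynomial in several vector arguments is \emph{multiaffine} if it is affine in each of them. The next lemma is also needed for $d>1$, so we state it for vectors.

\begin{lemma}\label{hyper}
Let $Y_1,\dots,Y_n$ be independent centered random vectors, each satisfying (A). If $Q$ is a multiaffine polynomial in $Y_1,\dots,Y_n$ of degree at most $D$, then $\|Q\|_q\le C_D\|Q\|_2$, where $C_D$ depends only on $D,K,q$.
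\end{lemma}

\begin{proof}
We use induction on $D$. The martingale differences of $Q$ have the form $Y_i'Q_i$, where the components of $Q_i$ are multiaffine polynomials in $Y_1,\dots,Y_{i-1}$ of degree less than $D$. Put $V_i:=\operatorname{Cov}(Y_i)^{1/2}Q_i$. By (A), Minkowski's inequality and the induction hypothesis,
\[
\|Y_i'Q_i\|_q^2\le K^2\big\||V_i|^2\big\|_{q/2}\le K^2\sum_j\|V_i^{(j)}\|_q^2\le K^2C_{D-1}^2\|Y_i'Q_i\|_2^2 .
\]
The inequalities of Burkholder and Minkowski give $\|Q-\E Q\|_q^2\le C\sum_i\|Y_i'Q_i\|_q^2$, and the claim follows.
\end{proof}

For the rest of this section let $d=1$ and assume (A) and (B). The statistic is unchanged if the data and $\tau$ are divided by $\sigma_1$. So we may write $X_i=Y_i+h/\sqrt n$ with $\E Y_i=0$, $\E Y_i^2=1$ and $h=h_n$.

\begin{lemma}\label{moments}
Let $s$ and $t$ be computed as in (\ref{defst}) from $Y_1,\dots,Y_k$, where $n/2\le k\le n$. Then $s\to1$ in probability, and $\limsup_n\E[s^{-r}+|t|^r]<\infty$ for every $r>0$.
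\end{lemma}

\begin{proof}
The first claim is the weak law of large numbers, as $Y_1^2$ is uniformly integrable. Put $W_i:=(Y_{2i}-Y_{2i-1})/\sqrt2$ and $l:=\lfloor k/2\rfloor$. Then $s^2\ge\tau^2+(3l)^{-1}\sum_{i\le l}W_i^2$. Under (B1), the inequality of arithmetic and geometric means and Jensen's inequality give, for $l\ge r/\gamma$,
\[
\E s^{-r}\le3^{r/2}\big(\E|W_1|^{-r/l}\big)^l\le3^{r/2}\big(\E|W_1|^{-\gamma}\big)^{r/\gamma}\le C .
\]
Under (B2), we have $\PP(W_1^2\ge1/2)\ge c$ by (A) and the Paley--Zygmund inequality. Hoeffding's inequality yields $\PP(s<c')\le e^{-c'n}$ for some $c'>0$. Thus $\E s^{-r}\le C+\tau^{-r}e^{-c'n}$, which is bounded.

For $t$ we use the method of mixtures \cite{BT,PKL}. Put $S:=k^{-1/2}\sum Y_i$, $V:=k^{-1}\sum Y_i^2$ and $Z^2:=S^2/(V+2)$. From $e^{x-x^2/2}\le1+x+x^2/2$ we get $\E\exp(\lambda S-\lambda^2(V+1)/2)\le1$ for all real $\lambda$. Integration against $\varphi(\lambda)$ gives $\E[(V+2)^{-1/2}e^{Z^2/2}]\le1$. By Cauchy--Schwarz, $\E e^{Z^2/4}\le3^{1/4}$.

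If $Z^2\le k/2$, then $V\le s^2+S^2/k$ implies $t^2\le2Z^2(1+2s^{-2})$. If $Z^2>k/2$, we use that $|Y_i-\overline Y|\le\sqrt k\,s$ for every $i$. This gives
\[
|t|\le k+\sqrt k\min_i|Y_i|/s\le2Z^2+\sqrt2\,|Z|\min_i|Y_i|/s .
\]
Since $\PP(\min_i|Y_i|>x)\le x^{-2k}$, H\"older's inequality completes the proof.
\end{proof}

We measure errors in a discrete Sobolev norm. Let $r$ be a symmetric square integrable function of $Y_1,\dots,Y_m$, with Hoeffding decomposition $r=\sum_{I\subseteq\{1,\dots,m\}}r_I$. Put
\[
\|r\|_*^2:=\sum_I(|I|+1)(|I|+2)\,\E r_I^2 .
\]
Let $\nabla_ir:=\sum_{I\ni i}r_I$, and let $\Delta_ir$ be $r$ minus its value at $Y_i=0$. The $\nabla_i$ are orthogonal projections with $\nabla_1r=\nabla_1\Delta_1r$ and $\nabla_1\nabla_2r=\nabla_1\nabla_2\Delta_1\Delta_2r$. Since $(l+1)(l+2)=2+4l+l(l-1)$, symmetry yields
\begin{equation}\label{sobolev}
\|r\|_*^2\le2\E r^2+4m\,\E(\Delta_1r)^2+m^2\,\E(\Delta_1\Delta_2r)^2 .
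\end{equation}
The Gaussian counterpart, for a function $e$ with $e(z+h)=\sum_l\beta_lH_l(z)$, is
\begin{equation}\label{gsobolev}
\|e\|_{(h)}^2:=\E\big[(2e^2+4e'^2+e''^2)(N+h)\big]=\sum_l(l+2)!\,\beta_l^2 .
\end{equation}

Let $u:=s^{-2}g(t)$, computed from $X_1,\dots,X_m$. We approximate $u$ by multiaffine polynomials. For an index set $I$ let
\[
U_l(I):=n^{-l/2}\sum Y_{i_1}\cdots Y_{i_l},
\]
where the sum runs over all ordered $l$-tuples of distinct elements of $I$, and $U_0:=1$. With a polynomial $\pi$, written as $\pi(z+h)=\sum_l\beta_l(h)H_l(z)$, we associate
\begin{equation}\label{defv}
v:=\sum_l\beta_l(h)\,U_l(\{1,\dots,m\}).
\end{equation}

\begin{proposition}\label{onedim}
Assume (A) and (B). Let $f$ be admissible and $\pi$ a fixed polynomial.
\begin{itemize}
\item[(a)] $\|u\|_*\le C\br{h_n}^{p-2}$ for all large $n$.
\item[(b)] If $|h_n|\to\infty$, then $u/(c_f|h_n|^{p-2})\to1$ in $L^2$.
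\item[(c)] If $h_n\to h_0\in\R$, then $\limsup_n\|u-v\|_*\le\|g-\pi\|_{(h_0)}$.
\end{itemize}
\end{proposition}

\begin{proof}
Keep $Y_3,\dots,Y_m$ fixed and replace $Y_1,Y_2$ by real variables $y_1,y_2$. Let $\bar y$ be the mean of these $m$ values. Then $u=\Psi(a,s)$, where
\[
\Psi(a,s):=s^{-2}g(a/s),\qquad a:=\sqrt m\,\bar y+h',\qquad h':=\sqrt{m/n}\,h .
\]
Put $\omega_i:=(y_i-\bar y)/(\sqrt m\,s)\in[-1,1]$. We have $\partial_ia=m^{-1/2}$, $\partial_is=m^{-1/2}\omega_i$ and $\partial_1\partial_2s=-(\omega_1\omega_2+1/m)/(ms)$. Therefore
\begin{equation}\label{derivatives}
\begin{aligned}
\sqrt m\,\partial_1u&=\Psi_a+\omega_1\Psi_s,\\
m\,\partial_1\partial_2u&=\Psi_{aa}+(\omega_1+\omega_2)\Psi_{as}+\omega_1\omega_2\Psi_{ss}-(\omega_1\omega_2+1/m)\Psi_s/s .
\end{aligned}
\end{equation}
The second identity holds almost everywhere, which suffices because $g'$ is locally Lipschitz. A derivative of $\Psi$ of order $l\le2$ is $s^{-2-l}$ times a linear combination of terms $t^ig^{(k)}(t)$ with $i\le k\le l$. By Lemma \ref{stein}(a),
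\begin{equation}\label{crude}
|u|+\sqrt m|\partial_1u|+m|\partial_1\partial_2u|\le C(s^{-2}+s^{-4})\br t^{p-2}.
\end{equation}

Next we bound the right side uniformly in $y_1,y_2$. Let $\overline Y_0,s_0,t_0$ be computed from $Y_3,\dots,Y_m$. Then $s\ge s_0/2$, and
\[
(m-2)|\overline Y_0-\bar y|=|y_1+y_2-2\bar y|\le2\sqrt m\,s .
\]
Thus $\tilde t:=\sqrt m\,\bar y/s$ satisfies $\br{\tilde t}\le C\br{t_0}$. From $t=\tilde t+h'/s$ we get
\[
\br t\le\br{\tilde t}\br{h'}(1+1/s)\qquad\text{and}\qquad\br{h'}\le\br t\br{\tilde t}(1+s).
\]
If $p\ge2$, use the first inequality. If $0\le p<2$, use the second together with $(s^{-2}+s^{-4})(1+s)^2\le(1+1/s)^4$. In both cases (\ref{crude}) is at most $\Lambda\br h^{p-2}$, where $\Lambda:=C(\br{t_0}(1+1/s_0))^C$. Integration over $y_i$ between $0$ and $Y_i$ gives
\begin{equation}\label{envelope}
|u|+\sqrt m|\Delta_1u|+m|\Delta_1\Delta_2u|\le(1+|Y_1|+|Y_1Y_2|)\,\Lambda\,\br h^{p-2}.
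\end{equation}
The variables $Y_1,Y_2,\Lambda$ are independent. By (A) and Lemma \ref{moments}, the right side has $L^q$-norm $O(\br h^{p-2})$. With (\ref{sobolev}) this proves (a).

If $|h|\to\infty$, then $s\to1$ and $t/h\to1$ in probability. So the convergence in (b) holds in probability by Lemma \ref{stein}(a), and in $L^2$ by (\ref{envelope}).

For (c) put $S:=n^{-1/2}\sum_{i=3}^mY_i$, which converges in distribution to $N$. Uniformly in $|y_1|\le|Y_1|$ and $|y_2|\le|Y_2|$ we have $s\to1$, $\omega_i\to0$ and $t-S\to h_0$ in probability. Since $g''$ is a.s.\ continuous at $N+h_0$, integration of (\ref{derivatives}) yields
\begin{equation}\label{triple}
\big(u,\sqrt m\,\Delta_1u,m\,\Delta_1\Delta_2u\big)=\big(g(S+h_0),\,Y_1g'(S+h_0),\,Y_1Y_2g''(S+h_0)\big)+o_P(1).
\end{equation}
As formal power series,
\[
\sum_lU_l(I)\frac{x^l}{l!}=\exp\Big(\sum_{k\ge1}(-1)^{k-1}p_k\frac{x^k}k\Big),\qquad p_k:=n^{-k/2}\sum_{i\in I}Y_i^k .
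\]
For $\{3,\dots,m\}\subseteq I\subseteq\{1,\dots,m\}$ we have $p_1=S+o_P(1)$, $p_2=1+o_P(1)$ and $p_k=o_P(1)$ for $k\ge3$. Hence $U_l(I)=H_l(S)+o_P(1)$. Moreover $\Delta_iU_l(I)=n^{-1/2}Y_i\,lU_{l-1}(I\setminus\{i\})$ for $i\in I$, and $H_l'=lH_{l-1}$. So (\ref{triple}) also holds with $v,\pi$ in place of $u,g$, and therefore with $u-v$ and $g-\pi$.

For $u-v$ the left side of (\ref{triple}) is bounded in $L^q$, by (\ref{envelope}) and Lemma \ref{hyper}. Along any subsequence on which $Y_1$ converges in distribution, its second moments thus converge to those of the limit. The limit of $Y_1$ has variance one, so (c) follows from (\ref{sobolev}) and (\ref{gsobolev}).
\end{proof}

\section{The case $d$ is arbitrary}

From now on $d=d_n$ is any sequence of natural numbers. Put
\[
Y_i^{(j)}:=\frac{X_i^{(j)}-\mu_j}{\sigma_j},\qquad h_j:=\frac{\sqrt n\,\mu_j}{\sigma_j},\qquad\rho:=(\operatorname{tr}R^2)^{1/2}.
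\]
With $G\sim N(0,R)$ define
\[
F_h(f):=\sum_jf(G^{(j)}+h_j),\qquad B(f):=\E F_h(f)=\sum_jb_f(h_j).
\]
We shall often use the identity
\begin{equation}\label{mehler}
\E[H_l(G^{(j)})H_k(G^{(j')})]=1_{\{k=l\}}\,l!\,R_{jj'}^{\,l}.
\end{equation}

Let $J\subseteq\{1,\dots,d\}$ and $h_J:=(h_j)_{j\in J}$. For $j\in J$ let $r_j$ be a symmetric function of $Y_1^{(j)},\dots,Y_m^{(j)}$. Write $r_{j,ik}$ for its value on the sample without the indices $i$ and $k$. Multiplying out and collecting powers of $h_j$, we have
\begin{equation}\label{three}
\frac1n\sum_{j\in J}\sum_{i\ne k}\Big(Y_i^{(j)}+\frac{h_j}{\sqrt n}\Big)\Big(Y_k^{(j)}+\frac{h_j}{\sqrt n}\Big)r_{j,ik}=A_2+2A_1+A_0,
\end{equation}
where $A_2$ contains the products $Y_i^{(j)}Y_k^{(j)}$, $A_1$ the products $h_jY_i^{(j)}$, and $A_0$ the factors $h_j^2$. If $r_j$ is the function $u_j$ of Section 2 for coordinate $j$, then (\ref{three}) equals $\sum_{j\in J}T_{nj}(f)$. The following bounds assume nothing about the dependence between coordinates.

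\begin{proposition}\label{key}
\begin{itemize}
\item[(a)] If $\|r_j\|_*\le\nu$ for all $j\in J$, then
\[
\|A_2\|_2\le\nu\rho,\qquad\|A_1\|_2\le\nu\sqrt\rho\,|h_J|,\qquad\|A_0\|_2\le\nu|h_J|^2 .
\]
In particular, (\ref{three}) has $L^2$-norm at most $2\nu(\rho+|h_J|^2)$.
\item[(b)] Let $e_j'$ be locally Lipschitz, $e_j''$ polynomially bounded and $\|e_j\|_{(h_j)}\le\nu$ for all $j\in J$. Then $\|\sum_{j\in J}(\delta^2e_j)(G^{(j)}+h_j)\|_2\le2\nu(\rho+|h_J|^2)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By symmetry of $r_j$, the Hoeffding decomposition reads $r_{j,ik}=\sum_{I\not\ni i,k}r_{j,I}$, with components that do not depend on $i,k$. The variable
\[
\xi_{ikI}:=\sum_{j\in J}Y_i^{(j)}Y_k^{(j)}r_{j,I}
\]
is a function of the vectors with indices in $I\cup\{i,k\}$. Integrating out any one of them gives zero. So two such variables are orthogonal unless their index sets coincide. A set of size $l+2$ arises from $(l+1)(l+2)$ triples $(i,k,I)$. By independence of the observations,
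\[
\E\xi_{ikI}^2=\sum_{j,j'}R_{jj'}^2\,\E[r_{j,I}r_{j',I}].
\]
Two applications of the Cauchy--Schwarz inequality now give
\[
\E A_2^2\le\frac1{n^2}\sum_{i\ne k}\sum_{I\not\ni i,k}(|I|+1)(|I|+2)\,\E\xi_{ikI}^2\le\sum_{j,j'}R_{jj'}^2\|r_j\|_*\|r_{j'}\|_*\le\nu^2\rho^2 .
\]
The term $A_1$ is the average over $k$ of $n^{-1/2}\sum_{i\ne k}\sum_jh_jY_i^{(j)}r_{j,ik}$. For fixed $k$ the same argument applies with the index sets $I\cup\{i\}$. It bounds the second moment by $\nu^2\sum_{j,j'\in J}|h_jh_{j'}R_{jj'}|\le\nu^2\rho|h_J|^2$. The bound for $A_0$ is the triangle inequality.

(b) Let $e_j(z+h_j)=\sum_l\beta_{jl}H_l(z)$. A shift by $h_j$ turns $\delta$ into $\delta+h_j$, so that
\begin{equation}\label{ghermite}
(\delta^2e_j)(z+h_j)=\sum_l\beta_{jl}\big(H_{l+2}+2h_jH_{l+1}+h_j^2H_l\big)(z)
\end{equation}
in $L^2(\varphi)$. By (\ref{gsobolev}), (\ref{mehler}) and $|R_{jj'}|\le1$, the three resulting sums obey the three bounds in (a).
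\end{proof}

Let $\cW$ denote the Wasserstein distance of order one between the laws of its arguments.

\begin{lemma}\label{invariance}
Assume (A), and let $Z_1,\dots,Z_n$ be i.i.d.\ $N(0,R)$. Let $Q_n$ be symmetric multiaffine polynomials of degree at most $D$, with $D$ fixed and $\|Q_n(Y_1,\dots,Y_n)\|_2\le1$. Then
\[
\cW\big(Q_n(Y_1,\dots,Y_n),Q_n(Z_1,\dots,Z_n)\big)\to0 .
\]
\end{lemma}

\begin{proof}
Replace the $Y_i$ by the $Z_i$ one at a time. At step $i$ write $Q_n=Q^{(i)}+L_i$, where $Q^{(i)}$ does not involve the $i$-th argument and $L_i$ is linear in it. Second moments of multiaffine polynomials depend only on $R$. So symmetry and orthogonality give $\|L_i\|_2^2\le D/n$ for every mixed sample. Gaussian vectors satisfy (A), whence $\|L_i\|_q\le Cn^{-1/2}$ by Lemma \ref{hyper}.

Let $|\psi''|,|\psi'''|\le M$ and expand $\psi(Q^{(i)}+L_i)$ to second order. The expectations of the terms of order at most two are the same for $Y_i$ and $Z_i$. The remainder is at most $M|L_i|^q$. Hence the total change of $\E\psi(Q_n)$ is at most $CMn^{1-q/2}$. Finally, every $1$-Lipschitz function is uniformly within $\epsilon$ of such a $\psi$, with $M$ depending only on $\epsilon$.
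\end{proof}

The weights in the next theorem serve to obtain joint limits.

\begin{theorem}\label{limit}
Assume (A) and (B). Let $\cF$ be a fixed finite set of admissible functions and $B:=\sum_{f\in\cF}B(f)$. Then, for arbitrary weights $w_{jf}\in[-1,1]$, which may depend on $n$,
\[
\cW\Big(\sum_{f\in\cF}\sum_jw_{jf}T_{nj}(f),\ \sum_{f\in\cF}\sum_jw_{jf}f(G^{(j)}+h_j)\Big)=o(\rho+B).
\]
In particular, $\cW(T_n(f),F_h(f))=o(\rho+B(f))$ for every admissible $f$.
\end{theorem}

\begin{proof}
Fix $\epsilon>0$.

\emph{Step 1: large means.} There is $L$ such that, for all large $n$, all $f\in\cF$ and all $j$ with $|h_j|>L$,
\begin{equation}\label{large}
\|T_{nj}(f)-b_f(h_j)\|_2\le\epsilon\,b_f(h_j),\qquad\|f(N+h_j)-b_f(h_j)\|_2\le\epsilon\,b_f(h_j).
\end{equation}
The second inequality follows from Lemma \ref{stein}(b). If the first failed for every $L$, it would fail along a subsequence for one $f$ and coordinates $j=j_n$ with $|h_j|\to\infty$. Apply Proposition \ref{key}(a) to this single coordinate, so that $\rho=1$. By Proposition \ref{onedim}(a), $\|A_2+2A_1\|_2=O(|h_j|^{p-1})$. By Proposition \ref{onedim}(b), $A_0/(c_f|h_j|^p)\to1$ in $L^2$. Since $b_f(h_j)\sim c_f|h_j|^p$, this is a contradiction.

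Thus, in both sums of the theorem, the coordinates with $|h_j|>L$ may be replaced by the same constant. The error in each sum is at most $\epsilon B$ in $L^2$.

\emph{Step 2: reduction to polynomials.} Let $J:=\{j:|h_j|\le L\}$. By Lemma \ref{stein}(b), $|h_J|^2\le C_LB$. Put $\nu:=\epsilon/(1+C_L)$. For $|h|\le L$ the density of $N+h$ is bounded by a fixed multiple of the density of $N(0,2)$. Polynomials are dense in the Sobolev space of order two over that measure. So for each $f\in\cF$ there is a polynomial $\pi$ with $\sup_{|h|\le L}\|g-\pi\|_{(h)}<\nu$.

Define $v_j$ by (\ref{defv}) for coordinate $j$. Apply Proposition \ref{onedim}(c) to a coordinate that maximizes $\|u_j-v_j\|_*$ over $J$, along subsequences on which its $h_j$ converges. This shows that $\max_{j\in J}\|u_j-v_j\|_*\le\nu$ for large $n$.

Now use Proposition \ref{key} with $r_j=w_{jf}(u_j-v_j)$ and $e_j=w_{jf}(g-\pi)$. For $j\in J$ we may replace $u_j$ by $v_j$ in the first sum, and $f=\delta^2g$ by $\delta^2\pi$ in the second. For each $f$, either replacement costs at most $2\epsilon(\rho+B)$ in $L^2$. Call the resulting sums over $j\in J$ and $f\in\cF$ respectively $\widetilde T$ and $\widetilde F$.

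\emph{Step 3: the polynomials.} Let $U_l^{(j)}$ be $U_l(\{1,\dots,n\})$ for coordinate $j$. Counting indices shows that the $j$-th summand of (\ref{three}) with $r_j=v_j$ equals
\[
\sum_l\beta_l(h_j)\Big(U_{l+2}^{(j)}+2\,\frac{n-l-1}n\,h_jU_{l+1}^{(j)}+\frac{(n-l)(n-l-1)}{n^2}\,h_j^2U_l^{(j)}\Big).
\]
So $\widetilde T$ is a sum of a fixed number of terms $\theta_n\sum_{j\in J}a_jU_l^{(j)}$ with $\theta_n\to1$. By (\ref{ghermite}), $\widetilde F$ is the sum of the corresponding terms $\sum_{j\in J}a_jH_l(G^{(j)})$. Here $|a_j|\le C$ if $l\ge2$, $|a_j|\le C|h_j|$ if $l=1$, and $|a_j|\le Ch_j^2$ if $l=0$, with $C$ depending on $\epsilon$. In all three cases
\begin{equation}\label{size}
\sum_{j,j'\in J}a_ja_{j'}R_{jj'}^{\,l}\le C(\rho+B)^2 .
\end{equation}
Put $\vartheta_l:=n(n-1)\cdots(n-l+1)/n^l$. Then $\E[U_l^{(j)}U_l^{(j')}]=\vartheta_l\,l!\,R_{jj'}^{\,l}$, so $\|\widetilde T\|_2\le C(\rho+B)$. By Lemma \ref{invariance}, replacing the $Y_i$ by Gaussian vectors $Z_i$ changes the law of $\widetilde T$ by $o(\rho+B)$ in $\cW$.

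For the Gaussian sample take $G=n^{-1/2}\sum_iZ_i$. Gaussian integration by parts gives $\E[U_l^{(j)}H_l(G^{(j')})]=\vartheta_l\,l!\,R_{jj'}^{\,l}$. By (\ref{mehler}) and (\ref{size}),
\[
\Big\|\sum_{j\in J}a_j\big(U_l^{(j)}-H_l(G^{(j)})\big)\Big\|_2^2=(1-\vartheta_l)\,l!\sum_{j,j'\in J}a_ja_{j'}R_{jj'}^{\,l}=o\big((\rho+B)^2\big).
\]
Hence $\cW(\widetilde T,\widetilde F)=o(\rho+B)$. Altogether, the distance in the theorem is at most $((2+4|\cF|)\epsilon+o(1))(\rho+B)$, and $\epsilon$ was arbitrary.
\end{proof}

\section{The bootstrap when $d$ is arbitrary}

The null law of $F_0(f)$ depends on the unknown matrix $R$. To estimate this law put
\[
\widetilde X_i:=(X_{2i}-X_{2i-1})/\sqrt2,\qquad1\le i\le\lfloor n/2\rfloor .
\]
Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs, independent of the data. Let $T_n^*(f)$ be the statistic (\ref{defT}) for the sample $(\varepsilon_i\widetilde X_i)$ of size $\lfloor n/2\rfloor$, with the same $\tau$. We write $\E^*$ for expectation given the data.

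\begin{theorem}\label{boot}
Assume (A) and (B), and let $\cF$ be a fixed finite set of admissible functions. Whatever the mean $\mu$, the Wasserstein distance between the conditional law of $(T_n^*(f))_{f\in\cF}$ and the law of $(F_0(f))_{f\in\cF}$ is $o_P(\rho)$.
\end{theorem}

\begin{proof}
Denote the two vectors by $T^*$ and $F_0$. Since each $f$ is even and centered, its Hermite expansion starts with $H_2$. By (\ref{mehler}),
\begin{equation}\label{upper}
\|F_0(f)\|_2\le\rho\,\|f(N)\|_2 .
\end{equation}
So it suffices to consider a subsequence on which $F_0/\rho$ converges in $\cW$ to some vector $W$.

Let $T^{**}$ be computed with a second, independent set of signs $\varepsilon_i'$. The vectors $(\varepsilon_i\widetilde X_i,\varepsilon_i'\widetilde X_i)\in\R^{2d}$ are i.i.d.\ and centered, and they satisfy (A) and (B) with larger constants. Their correlation matrix is block diagonal with two blocks $R$. Apply Theorem \ref{limit} with weights that, for each $f$, are constant on each block. By the Cram\'er--Wold device, $(T^*,T^{**})/\rho$ converges in distribution to two independent copies of $W$. The theorem also shows that $|T^*|/\rho$ is uniformly integrable.

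We conclude as in Hoeffding \cite{H52}. For bounded continuous $\psi$, the variable $\E^*\psi(T^*/\rho)$ has mean tending to $\E\psi(W)$ and second moment
\[
\E[\psi(T^*/\rho)\psi(T^{**}/\rho)]\to(\E\psi(W))^2 .
\]
Hence the conditional law of $T^*/\rho$ converges weakly, in probability, to that of $W$. Uniform integrability gives $\E^*|T^*|/\rho\to\E|W|$ in probability. Together these imply convergence in $\cW$, in probability.
\end{proof}

To pass to rejection probabilities we need three facts on the Gaussian statistic.

\begin{lemma}\label{gauss}
Let $f$ be admissible, and write $F_h=F_h(f)$ and $B=B(f)$.
\begin{itemize}
\item[(a)] $c\rho\le\E|F_0|\le C\rho$.
\item[(b)] For every $\epsilon>0$ there is $C_\epsilon$ with $\|F_h-B\|_2\le\epsilon B+C_\epsilon\rho$.
\item[(c)] If $f$ is curved and $B=O(\rho)$, then no subsequential limit law of $F_h/\rho$ has an atom.
\end{itemize}
\end{lemma}

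\begin{proof}
Write $f=\sum_{l\ge2}f_lH_l$, where $f_2>0$ by Lemma \ref{stein}(b).

(a) The upper bound follows from (\ref{upper}). The variable $Q:=f_2\sum_jH_2(G^{(j)})$ satisfies $\|Q\|_2^2=2f_2^2\rho^2$, and $\|Q\|_4\le3\|Q\|_2$ by Gaussian hypercontractivity. The lower bound therefore follows from
\[
\|Q\|_2^2=\E[F_0Q]\le\|F_0\|_1^{1/2}\|F_0\|_2^{1/2}\|Q\|_4 .
\]

(b) Choose $L$ so that the second inequality in (\ref{large}) holds with $\epsilon/2$, and let $J:=\{j:|h_j|\le L\}$. For $j\in J$ the function $f(\cdot+h_j)$ is bounded in $L^2(\varphi)$. Its coefficient of $H_1$ is $b_f'(h_j)=O(|h_j|)$, because $b_f$ is smooth and even. By (\ref{mehler}), the sum over $J$ has variance at most $C(\rho^2+\rho|h_J|^2)\le C'(\rho^2+\rho B)$, with constants depending on $L$. This implies (b).

(c) Let $\lambda\le\rho$ be the largest eigenvalue of $R$. Passing to a subsequence, we may assume that $\lambda/\rho$ converges. Convexity forces $p\ge1$, so $b_f(h)\to\infty$ as $|h|\to\infty$.

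\emph{Case 1: $\lambda/\rho\to0$.} By Schur's inequality, the entrywise powers $R^{\circ l}$, $l\ge1$, have operator norm at most $\lambda$. Hence (\ref{mehler}) gives
\[
\operatorname{Var}\sum_j\psi_j(G^{(j)})\le\lambda\sum_j\operatorname{Var}\psi_j(N)
\]
for all square integrable $\psi_j$. Take $\psi_j:=f(\cdot+h_j)-f-b_f(h_j)$, which is centered. For $L$ large we have $\|\psi_j(N)\|_2\le\epsilon\,b_f(h_j)$ whenever $|h_j|>L$. For $|h_j|\le L$ we have $\|\psi_j(N)\|_2^2\le Ch_j^2\le C'b_f(h_j)$, as $f$ is locally Lipschitz with polynomially bounded derivative. So $\|F_h-B-F_0\|_2\le\epsilon B+C_\epsilon\sqrt{\lambda B}$ for every $\epsilon>0$, and $F_h=B+F_0+o_P(\rho)$.

It remains to show that the limit laws of $F_0/\rho$ are nondegenerate normal. We use \cite[Theorem 6.3.1]{NP}. It states that a centered sequence of sums of multiple Wiener integrals is asymptotically normal if the variance of each order converges, the variances are uniformly summable, and all nontrivial contractions of each kernel tend to zero. The limit variance is the sum of the limit variances.

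Here the term of order $l$ has variance at most $l!f_l^2$, with equality for $l=2$. Along a subsequence all these variances converge. The kernel of order $l$ is $f_l\rho^{-1}\sum_je_j^{\otimes l}$, with unit vectors satisfying $e_j'e_k=R_{jk}$. For $1\le a<l$, its $a$-th contraction has squared norm
\[
f_l^4\rho^{-4}\operatorname{tr}\big[(R^{\circ a}R^{\circ(l-a)})^2\big]\le f_l^4\lambda^2/\rho^2\to0 .
\]

\emph{Case 2: $\lambda\ge c\rho$.} Write $G=a\zeta+G'$, where $a$ is a top eigenvector with $|a|^2=\lambda$, and $\zeta$ is standard normal and independent of $G'$. Then $|a_j|\le1$. Since $B=O(\lambda)$, we can fix $L$ such that at most $\lambda/2$ coordinates have $|h_j|>L$. The set $J$ of the remaining coordinates satisfies $\sum_{j\in J}a_j^2\ge\lambda/2$.

Suppose that a limit law has an atom of mass greater than $4\theta>0$. For every $\epsilon>0$ and all large $n$ in the subsequence, $F_h$ then lies in some interval of length $\epsilon\rho$ with probability at least $4\theta$. Given $G'$, the statistic $F_h$ is convex in $\zeta$. So the corresponding values of $\zeta$ form at most two intervals. Let $E$ be the event that $\zeta-\theta$, $\zeta$ and $\zeta+\theta$ all belong to this set. Then $\PP(E)\ge4\theta-4\theta\varphi(0)\ge2\theta$, and on $E$
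\begin{equation}\label{second}
\sum_j\big[f(z_j+\theta a_j)-2f(z_j)+f(z_j-\theta a_j)\big]\le2\epsilon\rho,\qquad z_j:=G^{(j)}+h_j .
\end{equation}
All summands are nonnegative. Choose $M$ such that $\PP(1/M\le|z_j|\le M)\ge1-\theta$ for $j\in J$. On this event the $j$-th summand is at least $c_M\theta^2a_j^2$, where $c_M:=\frac12\min_{[1/M,M+1]}f''>0$. Integrating (\ref{second}) over $E$ gives $c_M\theta^3\lambda/2\le2\epsilon\rho$. This is false for small $\epsilon$.
\end{proof}

We can now define the test. Fix $\alpha\in(0,1)$, a nonempty finite set $\cF$ of admissible functions and $\eta\ge0$. Let $\xi$ be standard normal and independent of everything else, and put
\[
M_n:=\max_{f\in\cF}\frac{T_n(f)}{\E^*|T_n^*(f)|}+\eta\xi,\qquad
M_n^*:=\max_{f\in\cF}\frac{T_n^*(f)}{\E^*|T_n^*(f)|}+\eta\xi .
\]
Let $c_{n,\alpha}^*$ be the $(1-\alpha)$-quantile of $M_n^*$ given the data. We reject $H_0$ if $M_n>c_{n,\alpha}^*$, and we accept if a denominator vanishes. For $\cF=\{f\}$ and $\eta=0$ this simply compares $T_n(f)$ with the bootstrap quantile of $T_n^*(f)$. The term $\eta\xi$ breaks ties, which for thresholding occur already when $d=1$.

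Our benchmark is the \emph{Gaussian test} of a statistician who has normal data and knows the covariance matrix. It uses
\[
M(h):=\max_{f\in\cF}\frac{F_h(f)}{\E|F_0(f)|}+\eta\xi
\]
and has the power function $\Pi(h,R):=\PP(M(h)>c_{n,\alpha})$, where $c_{n,\alpha}$ is the $(1-\alpha)$-quantile of $M(0)$.

\begin{theorem}\label{test}
\textbf{(Gaussian level and power in every dimension)} Assume (A) and (B). Let $\cF$ be a fixed finite set of admissible functions, and suppose that $\eta>0$ or that all $f\in\cF$ are curved. Then, for arbitrary sequences of dimensions, correlation matrices and means,
\[
\PP(M_n>c_{n,\alpha}^*)-\Pi(h,R)\to0 .
\]
Under $H_0$ the rejection probability tends to $\alpha$. If $B(f)/\rho\to\infty$ for some $f\in\cF$, it tends to one.
\end{theorem}

\begin{proof}
It suffices to show that every subsequence has a further subsequence on which the claims hold. So assume that $(F_0(f))_f/\rho\to W$ in $\cW$, and that each $B(f)/\rho$ converges in $[0,\infty]$. By Lemma \ref{gauss}(a), $\E|W_f|>0$. Put
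\[
M_\infty:=\max_fW_f/\E|W_f|+\eta\xi .
\]
Then $M(0)$ converges in distribution to $M_\infty$. By Theorem \ref{boot}, the same holds in probability for the conditional law of $M_n^*$, and $\E^*|T_n^*(f)|/\rho\to\E|W_f|$ in probability.

The distribution function of $M_\infty$ is continuous, and strictly increasing wherever it lies in $(0,1)$. This is clear for $\eta>0$. For $\eta=0$, continuity follows from Lemma \ref{gauss}(c). In that case $M(0)$ is a convex function of a Gaussian vector, so its distribution function is log-concave by Pr\'ekopa's theorem. The limit is log-concave as well. If it were constant on an interval at a level in $(0,1)$, it could not increase afterwards, which is impossible. Consequently $c_{n,\alpha}$ and, in probability, $c_{n,\alpha}^*$ converge to the unique $c_\alpha$ with $\PP(M_\infty>c_\alpha)=\alpha$.

Suppose that $B(f)/\rho\to\infty$ for some $f$. By Lemma \ref{gauss}(b) and Theorem \ref{limit}, both $F_h(f)/B(f)$ and $T_n(f)/B(f)$ tend to one in probability. Hence both rejection probabilities tend to one.

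Otherwise all $B(f)$ are $O(\rho)$. By Lemma \ref{gauss}(b) we may assume that $(F_h(f))_f/\rho$ converges in distribution. By Theorem \ref{limit} and the Cram\'er--Wold device, $(T_n(f))_f/\rho$ has the same limit. So $M_n$ and $M(h)$ have a common limit $M'$. It has no atoms, either because $\eta>0$ or by Lemma \ref{gauss}(c). By Slutsky's theorem both rejection probabilities tend to $\PP(M'>c_\alpha)$. Under $H_0$, $M'$ has the law of $M_\infty$, and this probability is $\alpha$.
\end{proof}

Since the sequences are arbitrary, the convergence is uniform. For example, with $\tau=0$ it is uniform over all $d\in\mathbb N$ and all laws on $\R^d$ that satisfy (A) and (B1) with given constants.

\section{The case $f$ is not polynomially bounded}

Theorem \ref{test} does not cover exponential functions or the maximum test. We show that no other construction can cover them, even if the error distribution is known. Let $X_1-\mu$ have independent coordinates with the density $\chi(x)\propto(1+x^2/3)^{-3}$. This is Student's law with five degrees of freedom, scaled to variance one. Then $R$ is the identity, (A) holds with $q=4$, and (B1) holds with $\gamma=1/2$.

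Write $\E_h$ for expectation under $\mu=h/\sqrt n$. Let $O(h)$ be the set of vectors obtained from $h$ by permuting coordinates and changing signs. The next proof uses the second moment method; see Ingster and Suslina \cite{IS}.

\begin{theorem}\label{lower}
In this model, for every $n$ there is a constant $K_n$ such that, for all $d$, all $h\in\R^d$ and every test $\psi$ based on $n$ observations,
\[
\min_{h'\in O(h)}\E_{h'}\psi-\E_0\psi\le\frac12\bigg[\exp\Big\{\frac{K_n}d\Big(\sum_j\big(h_j^2+|h_j|^{6n}\big)\Big)^2\Big\}-1\bigg]^{1/2}.
\]
\end{theorem}

\begin{proof}
For one coordinate let $\ell_a(x):=\prod_{i=1}^n\chi(x_i-a/\sqrt n)/\chi(x_i)$ and $\bar\ell_a:=(\ell_a+\ell_{-a})/2$. We have $\chi(x-y)/\chi(x)\le8(1+y^2)^3$, and $\chi'/\chi$ and $\chi''/\chi$ are bounded. Thus $\ell_a$ is bounded by a multiple of $\br a^{6n}$, and $\partial_a^2\ell_a$ is bounded for $|a|\le1$, both uniformly in $x$. Since $\bar\ell_a$ is even in $a$, there is $K_n$ with
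\[
\sup_x|\bar\ell_a(x)-1|\le k(a):=K_n^{1/2}\big(a^2+|a|^{6n}\big).
\]
Put $k_j:=k(h_j)$ and $\bar k:=d^{-1}\sum_jk_j$. Let $\mathcal L$ be the likelihood ratio of the mixture over a uniform permutation and independent uniform signs. As $\E_0\bar\ell_a=1$, we have $0\le\E_0[\bar\ell_a\bar\ell_b]\le1+k(a)k(b)$. With a uniform permutation $\varpi$, independence of the coordinates gives
\[
\E_0\mathcal L^2\le\E\prod_j(1+k_jk_{\varpi(j)})=\sum_{J\subseteq\{1,\dots,d\}}\Big(\prod_{j\in J}k_j\Big)\E\prod_{j\in J}k_{\varpi(j)} .
\]
By Maclaurin's inequality the last expectation is at most $\bar k^{|J|}$. Hence $\E_0\mathcal L^2\le\prod_j(1+k_j\bar k)\le e^{d\bar k^2}$. The left side in the theorem is at most $\frac12\E_0|\mathcal L-1|\le\frac12(\E_0\mathcal L^2-1)^{1/2}$.
\end{proof}

\begin{corollary}\label{impossible}
\textbf{(Polynomial growth is necessary)} Let $f$ be even and nondecreasing on $[0,\infty)$, with $\E f(N)=0$ and $\E f(N)^2<\infty$. Suppose that $f$ is not bounded by any polynomial. Then there are dimensions $d_n$ and vectors $h(n)\in\R^{d_n}$ with the following properties. The Gaussian test with $\cF=\{f\}$ and identity correlation has power tending to one on $O(h(n))$. In the model above, however, every sequence of tests satisfies
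\[
\limsup_n\Big(\min_{h'\in O(h(n))}\E_{h'}\psi_n-\E_0\psi_n\Big)\le0 .
\]
The same holds for the Gaussian level-$\alpha$ test based on $\max_j|G^{(j)}+h_j|$.
\end{corollary}

\begin{proof}
Choose $z_k\to\infty$ with $f(z_k)\ge z_k^k$. Consider $d=\lceil f(z_k)\rceil$ and $h=(2z_k,0,\dots,0)$. For fixed $n$, the bound of Theorem \ref{lower} tends to zero as $k\to\infty$. Choose $k=k_n\ge n$ such that it is at most $1/n$.

With probability tending to one, the first summand of $F_h(f)$ is at least $f(z_k)\ge d-1$. The other summands add up to $O_P(\sqrt d)$, and $\E|F_0(f)|=O(\sqrt d)$. So $M(h)\to\infty$ in probability, while $c_{n,\alpha}$ is bounded by Markov's inequality. The Gaussian power is constant on $O(h)$, which proves the first claim.

For the maximum test take $h=(\log d,0,\dots,0)$, and choose $d=d_n\ge n$ so large that the bound of Theorem \ref{lower} is at most $1/n$. The Gaussian critical value is at most $\sqrt{2\log(2d/\alpha)}$, so the Gaussian power tends to one.
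\end{proof}

For identity correlation, Theorems \ref{test} and \ref{lower} involve the same quantity. If $f$ is the centered power $|z|^p$ with $p\ge2$, then $b_f(h)\ge c(h^2+|h|^p)$ by Lemma \ref{stein}(b). Under (A) and (B) our test is therefore consistent, in any dimension, whenever
\[
d^{-1/2}\sum_j\big(h_j^2+|h_j|^p\big)\to\infty .
\]
This is the consistency criterion of Kock and Preinerstorfer \cite{KP1} for the Gaussian model. Suppose instead that, along a sequence of vectors $h$, this quantity tends to zero for every $p\ge2$. Then, by Theorem \ref{lower}, no test has nontrivial worst-case power on $O(h)$ under Student errors, provided that $n$ grows slowly enough along that sequence.

\end{document}
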